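# THE BEST ORDER OF THE INVERSE-FREE DIRECTIONAL NEWTON METHOD FOR REGULAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system $f(x)=0$ of $m\ge2$ equations can be replaced by one equation $\Phi(f(x))=0$ and solved by the directional Newton method. We ask how fast this method can converge if $\Phi$ is chosen once, for all systems with a Lipschitz Jacobian of rank $m$. We construct a Lipschitz $\Phi$ giving R-order at least $2^{1/(m+O(\log m))}$, in exact arithmetic, from every sufficiently good initial point. A $C^\infty$ function does the same outside a set of initial points of density zero at the root. No $\Phi$ guarantees an order above $\min\{81,m+1\}^{1/m}$ under Kantorovich-type hypotheses. The best guaranteed order is therefore $1+\Theta(1/m)$, and is never two. If $\Phi$ is real analytic, convergence to a nonsingular root of a square system is at best linear.

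## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R^m$, $n\ge m\ge2$, have Jacobian $J$, and consider the system

$$f(x)=0. \tag{1}$$

Levin and Ben-Israel [9] proposed to avoid inverting $J$ by passing to a single equation $F(x):=\Phi(f(x))=0$ and iterating

$$x^{k+1}:=x^k-\frac{F(x^k)}{\|\nabla F(x^k)\|^2}\,\nabla F(x^k),\qquad \nabla F=J^T\,\nabla\Phi(f). \tag{2}$$

They noted that the sum of squares $\Phi(r)=\|r\|^2$ does not give quadratic convergence, and sought to restore it with

$$\Phi(r)=\sum_{i=1}^m\Big(\sqrt{r_i^2+\theta_i^2}-\theta_i\Big). \tag{3}$$

For $\theta_i>0$ this choice does not restore it either, see § 5. The proposal nevertheless raises a question: *how fast can (2) be made by the choice of $\Phi$ alone?*

**Definition 1.** A **scalarization** is a locally Lipschitz function $\Phi:\mathbb R^m\to[0,\infty)$ whose only zero is $0$. Where $\Phi$ is not differentiable, $\nabla\Phi(r)$ may be any limit of gradients at points tending to $r$.

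**Definition 2.** A pair $(f,x^0)$ is **$K$-regular** if, on the ball $X_0:=\{x:\|x-x^0\|\le1/K\}$, the Jacobian is $K$-Lipschitz and its $m$ singular values lie in $[1/K,K]$. A scalarization **attains order** $\rho>1$ if for all $n,K$ there is a $\delta>0$ with the following property. For every $K$-regular pair with $\|f(x^0)\|\le\delta$, and every choice of gradients, the iterates (2) are defined, lie in $X_0$, and satisfy

$$\liminf_{k\to\infty}\Big(\log\frac1{\|f(x^k)\|}\Big)^{1/k}\ge\rho. \tag{4}$$

Termination at a root counts as success.

Let $\rho_m$ be the supremum of the attainable orders. Our main results, Theorems 1, 3 and 4, give

$$2^{1/N}\le\rho_m\le\min\{81,\,m+1\}^{1/m},\qquad N:=m+\lceil2\log_2m\rceil+5. \tag{5}$$

Thus one function $\Phi$ makes (2) superlinear on all regular systems, although (2) has no memory and $\Phi$ does not depend on $J$. On the other hand, $\rho_m<2$ for all $m\ge2$. The bound $81^{1/m}$ uses $n=m+1$ unknowns. For square systems alone we prove only the bound $(m+1)^{1/m}$. Smooth and analytic scalarizations are treated in §§ 3 and 5.

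The quadratic convergence theorems for (2), see [8], [2], require $\nabla F$ to stay away from zero, which fails at a zero of a smooth $F\ge0$. In optimization, (2) is Polyak's method [13]. Its standard local rate is linear, and this rate is sharp already for quadratics [7]. Charisopoulos and Davis [4] obtain superlinear convergence for $F=\|f\|$, but they change the method: up to $n$ linearizations are stored and solved simultaneously. We know of no earlier superlinear result for (2) itself with a scalarization independent of the system, and of no earlier upper bound stated for all scalarizations.

Our construction stores information in the digits of the residual. The idea of making gradient descent carry out a computation appears in [1], [5], [15], where the initial state is prescribed. Here the initial point is arbitrary, and every step is distorted by an unknown nonlinear map.

Theorem 1 is an existence theorem, not a practical algorithm. It needs exact arithmetic, and linear systems are solved in the definition of $\Phi$. We do not know whether a convex or a $C^1$ scalarization can attain an order above one in the sense of Definition 2.

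## 2. A scalarization with superlinear convergence

Put $r:=f(x)$, $u:=\nabla\Phi(r)/\Phi(r)$ and $G:=J(x)J(x)^T$. Subscripts on $r$, $q$, $w$ denote coordinates, and $e_1,\dots,e_m$ are the unit vectors. A step of (2) is

$$x^+=x-\frac{J^Tu}{\|J^Tu\|^2}. \tag{6}$$

We call the vector $u=-w/s$, where $\frac12\le\|w\|\le2$ and $s\ne0$, the **move** $(w,s)$. For a $K$-regular pair it gives $\|x^+-x\|=O(|s|)$ and, if $x,x^+\in X_0$,

$$r^+=r+s\,\frac{Gw}{w^TGw}+O(s^2),\qquad w\cdot r^+=w\cdot r+s+O(s^2). \tag{7}$$

The second formula does not involve $G$, so a short step can write many digits into $w\cdot r$. We use these digits to record $m$ trial steps, which determine $G$ up to a factor. A move with $Gw$ parallel to $r$ then imitates Newton's step.

The moves must all come from one function $\log\Phi$. The next lemma, a variant of the pyramid construction for differential inclusions [6], provides this. "Piecewise affine" means continuous, with finitely many affine pieces on each compact set.

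**Lemma 1.** Let $v_0\in C^1(\mathbb R^m\setminus\{0\})$. For each $q\neq0$ let $0<\tau(q)\le\|q\|/4$, and let $U(q)$ be a finite set whose convex hull contains $\nabla v_0(q)$. Then there is a piecewise affine $v\le v_0$ on $\mathbb R^m\setminus\{0\}$ such that, whenever $u$ is the gradient of a piece of $v$ adjacent to $r$, some $q$ satisfies

$$\|r-q\|\le\tau(q),\qquad\operatorname{dist}(u,U(q))\le\tau(q). \tag{8}$$

*Proof.* On the cube $C_q:=\{r:\|r-q\|_\infty\le\varrho\}$ let

$$\phi_q(r):=v_0(q)+\max_{u\in U(q)}u\cdot(r-q)+\tau(q)\big(\|r-q\|_\infty-\varrho/2\big).$$

The maximum is at least $\nabla v_0(q)\cdot(r-q)$. Hence, for small $\varrho=\varrho(q)$, the cube lies within $\tau(q)$ of $q$, we have $\phi_q>v_0$ on its boundary, and $\phi_q(q)<v_0(q)$.

Cover each shell $2^a\le\|r\|\le2^{a+1}$, $a\in\mathbb Z$, by finitely many of the open sets $\{\phi_q<v_0\}$, with $q$ in that shell. The selected cubes form a locally finite family. Let $v(r)$ be the least $\phi_q(r)$ over the selected cubes containing $r$. Then $v<v_0$, so no cube gives the minimum near its own boundary. Locally, $v$ is therefore a minimum of finitely many piecewise affine functions $\phi_q$, whose gradients satisfy (8). □

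**Theorem 1.** Let $m\ge2$, and let $N$ be as in (5). There is a Lipschitz scalarization $\Phi$, with $\log\Phi$ piecewise affine off the origin, and for each $K$ there is a $\delta=\delta(m,K)>0$, such that for every $K$-regular pair with $\|f(x^0)\|\le\delta$ and every choice of gradients:

(a) The iterates (2) are defined and lie in $X_0$.

(b) They converge to a root $x^*$ of (1).

(c) (4) holds with $\rho=2^{1/N}$, also with $\|x^k-x^*\|$ in place of $\|f(x^k)\|$.

(d) $\|f(x^k)\|\le\min\{2^{-k},\|f(x^l)\|^{1/2}\}$ for all $l\le k$.

*Proof.* We define $v_0$ and $U$, apply Lemma 1, and follow the iterates. The construction has a **level** for each integer $j\ge j_0$, where $j_0$ is large and depends only on $m$. The symbols $O$ and $o$ refer to $j\to\infty$, with constants depending only on $m$ and $K$.

<u>Parameters of level $j$.</u> Let $p:=2+\lceil2\log_2m\rceil$ and $D:=p+m$, so that $2^p\ge4m^2$ and $N=D+3$. Put

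$$c=c_j:=(j!)^{-4},\qquad\ell_0:=c,\qquad\ell_{i+1}:=j\ell_i^2\quad(0\le i<p),\qquad\ell:=\ell_p,$$

$$\ell_{p+i}:=10^{-i}\ell\quad(1\le i\le m+1),\qquad t:=j\ell^2,\qquad M:=c^{-3m^2}.$$

Since $j\ell=(jc)^{2^p}\le(jc)^{4m^2}$, we have

$$\ell_{i+1}\le\ell_i/10,\qquad\ell\le c^2,\qquad\ell^2=o(t),\qquad tM=o(\ell). \tag{9}$$

Let $j'$ be the largest index with $c_{j'}\ge jc^2$, and put $b:=c_{j'}/4$. As $c_{2j}\le c^2$, we have $j'<2j$, and so

$$jc^2/4\le b\le4j^5c^2. \tag{10}$$

The set

$$W:=\{w\in c\,\mathbb Z^m:\ w_1=1,\ \|w-e_1\|\le j^{-3}\}$$

contains $e_1$ and has at most $M$ elements. Fix a map from the residues modulo $M$ onto $W$, and call the image of a residue its **label**.

<u>Regions of level $j$.</u> For $0\le i\le D$ and signs $\sigma=(\sigma_0,\dots,\sigma_i)$, put $h_\sigma:=\sum_{a=0}^i\sigma_a\ell_a$. The corresponding **layer** of depth $i$ is

$$\{r:\ |r_1-h_\sigma|\le\ell_{i+1}/10,\ \|r\|\le jc\}.$$

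If $i<D$, the layers whose signs properly extend $\sigma$ lie in $\frac89\ell_{i+1}\le|r_1-h_\sigma|\le\frac{10}9\ell_{i+1}$, on the side given by $\sigma_{i+1}$. So the layers are disjoint, with gaps much larger than $t$. On all of them $\frac89c\le|r_1|\le\frac{10}9c$. Layers of depth less than $D$ are called **working layers**.

A **plate** is a set

$$\{r:\ |r_1-10t\nu|\le t,\ \|r\|\le jc\},\qquad\nu\in\mathbb Z,$$

that is contained in a layer of depth $D$. It carries the label of $\nu$ modulo $M$. Its **core** is the part where $|r_1-10t\nu|\le t/2$ and $\|r\|\le jc/2$. The rest of it is its **rim**.

The **cliffs** are the $j$ shells

$$\big\{r:\ \big|\,\|r\|-c/2-10ta\,\big|\le t\big\},\qquad a=1,\dots,j.$$

They are disjoint from the layers. All sets of level $j$ lie in $c_j/2\le\|r\|\le jc_j=j^{-3}c_{j-1}$, so different levels are disjoint. A nonzero point is **free** if it lies in no working layer, plate or cliff of any level.

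<u>The function $v_0$.</u> Take a smooth function of $\|r\|$ that vanishes for large $\|r\|$, is locally constant off the cliffs, and rises by $1/5$ across each cliff, with slope in $[0,1/(5t)]$. Fix a smooth $\chi$ with support in $(-1,1)$ and $\chi=1$ on $[-\frac12,\frac12]$. To obtain $v_0$ add, on each plate with label $w$, the term

$$\chi\Big(\frac{r_1-10t\nu}{t}\Big)\,\chi\Big(\frac{\|r\|}{jc}\Big)\,\log\frac{|w\cdot r-b|}{c}.$$

On the plate the logarithm is $O(j^{-2})$, and its gradient is $O(1/c)$. Hence $\nabla v_0=o(1/t)$ on plates, and $\nabla v_0=w/(w\cdot r-b)$ on cores. At free points and on working layers, $\nabla v_0=0$.

<u>The sets $U(q)$.</u>

(i) If $q$ is free and $c_{j+2}<\|q\|\le c_{j+1}$ with $j\ge j_0$, take the two moves $(e_1,\pm c_j-q_1)$. For free points of larger norm, take $U(q):=\{\pm e_1\}$.

(ii) In a layer of depth $i\le p-2$, take the two moves $(e_1,\,h_\sigma\pm\ell_{i+1}-q_1)$.

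(iii) In a layer of depth $i=p-1+a$, $0\le a\le m$, take two moves $(w^{a+1},s_\pm)$ with

$$w^{a+1}\cdot q+s_\pm\in10t\,(\mu(q)+M\mathbb Z),\qquad|s_\pm-(h_\sigma\pm\ell_{i+1}-q_1)|\le10tM. \tag{11}$$

Here $w^1=w^{m+1}:=e_1$, and $w^a:=e_1+e_a/j$ for $2\le a\le m$. The **outgoing message** $\mu(q)$ is a residue modulo $M$, defined below.

(iv) On a core with label $w$, take the single move $(w,\,b-w\cdot q)$. It equals $\nabla v_0(q)$.

(v) On a rim, take the two vectors $\nabla v_0(q)\pm e_1/(5t)$. They are moves $(e_1+o(1),\mp5t)$.

(vi) On a cliff, take the two moves $(q/\|q\|,\pm5t)$.

In (i)–(iii) the two vectors have opposite directions. So in all cases the convex hull of $U(q)$ contains $\nabla v_0(q)$.

<u>The messages.</u> The **record** of $q$ is the vector $\lfloor q/(c^2\ell)\rfloor$, reduced modulo $c^{-3}$ in each coordinate. A residue modulo $M$ has $m^2$ digits in base $c^{-3}$. We regard them as $m$ slots, each holding one record.

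Let $q$ have depth $p-1+a$. Its **incoming message** is $0$ if $a=0$. Otherwise it is the residue modulo $M$ of an integer nearest to $w^a\cdot q/(10t)$. For $a<m$, let $\mu(q)$ be the incoming message with slot $a+1$ overwritten by the record of $q$.

For $a=m$, list the $m$ incoming records, followed by the record of $q$. Form the $m$ successive differences, represent their coordinates in $[-c^{-3}/2,c^{-3}/2)$, and multiply by $c^2\ell$. Call the resulting vectors $d^1,\dots,d^m$. Define a matrix $\widehat G$ and a vector $\widehat w$ by

$$\widehat Gw^a:=\frac{w^a\cdot d^1}{e_1\cdot d^1}\;\frac{d^a}{e_1\cdot d^a}\quad(1\le a\le m),\qquad\widehat w:=\frac{\widehat G^{-1}q}{e_1\cdot\widehat G^{-1}q}. \tag{12}$$

Let $\mu(q)$ be a residue whose label is nearest to $\widehat w$. If (12) is undefined, let $\mu(q):=0$.

<u>The function $\Phi$.</u> Apply Lemma 1 with $\tau(q):=\frac14e^{-1/\|q\|}$, and put $\Phi:=e^v$, $\Phi(0):=0$. For $c_{j+1}\le\|r\|\le c_j$, the cliffs give $v\le-j^2/10+O(j)$, while $\|\nabla v\|\le e^{O(j\log j)}$. So $\Phi$ and $\nabla\Phi$ tend to zero at the origin. Away from the origin, $v\le0$ and $\nabla v$ is bounded. Thus $\Phi$ is a Lipschitz scalarization.

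With each iterate associate a point $q$ as in (8), called its **anchor**. (If a residual vanishes, the iteration has ended.) The moves of level $j$ have $t\le|s|=O(c)$. The anchors before and after such a move have norm $O(jc)$, so their tolerances $\tau$ are smaller than any power of $c$. Therefore *(7) holds with the anchors $q,q^+$ in place of $r,r^+$.* The estimates below apply while the iterates lie in $X_0$, which is verified at the end.

<u>Claim 1: from any small anchor, a free anchor is reached within $D+2$ steps.</u> On a cliff, the step changes $\|q\|$ by $\pm5t+o(t)$. On a rim, it changes $q_1$ by $\pm5t+o(t)$. In both cases the displacement is $O(t)$, and the next anchor is free.

Now let $q$ lie in a working layer of depth $i$. By (7), (9) and (11),

$$q_1^+=h_\sigma\pm\ell_{i+1}+o(\ell_{i+2}).$$

Indeed, the error is $O(\ell_{i+1}^2)$ in case (ii), and $O(tM+\ell/j)$ in case (iii). If $\|q^+\|>jc$, then $q^+$ is free. Otherwise it lies in a layer of depth $i+1$. In case (iii) we also have

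$$\operatorname{dist}\big(w^{a+1}\cdot q^+,\ 10t(\mu(q)+M\mathbb Z)\big)=O(\ell^2)=o(t). \tag{13}$$

Thus for $a<m$ the incoming message of $q^+$ is $\mu(q)$. For $a=m$, the point $q^+$ lies in a plate with the label of $\mu(q)$, and in its core if $\|q^+\|\le jc/2$.

Finally let $q$ lie in a core, with any label $w$. By (7) and (10),

$$w\cdot q^+=b+O(c^2)=(1+o(1))\,c_{j'}/4.$$

On a layer of level $i\le j^2$ we have $|w\cdot r-r_1|\le c_i/j$, so $c_i/2\le|w\cdot r|\le2c_i$. On a layer of level $i>j^2$ we have $|w\cdot r|\le2ic_i=o(b)$. Neither is compatible with the value of $w\cdot q^+$. So $q^+$ lies in no layer of any level, and is free or on a cliff. This proves Claim 1. The steps involved have length $O(c)$, so they increase the norm of the anchor by at most a constant factor.

<u>Claim 2: if $q$ is a free anchor with $c_{j+2}<\|q\|\le c_{j+1}$, a free anchor of norm $O(b)$ is reached within $N$ steps, each of length $O(c)$.</u> The first step gives $q_1^+=\pm c+O(c^2)$ and $\|q^+\|=O(c)$, so it enters a layer of depth $0$. The next $D$ steps have total length $O(jc^2)$, and the norms stay below $jc/2$. By the proof of Claim 1, the anchors pass through all depths to a core, and all messages are received correctly.

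Let $q^0,\dots,q^m$ be the anchors of depths $p-1,\dots,D-1$, and evaluate $G$ at the iterate with anchor $q^m$. Between $q^0$ and the core, the matrix $JJ^T$ varies by $O(\ell)$. The differences $q^a-q^{a-1}$ are $O(\ell)$, which is much less than the period $\ell/c$ of the records. Hence

$$d^a=q^a-q^{a-1}+O(c^2\ell)=s_a\frac{Gw^a}{(w^a)^TGw^a}+O(c^2\ell),$$

where $|s_a|/\ell$ is bounded above and below. By the symmetry of $G$,

$$\frac{w^a\cdot d^1}{e_1\cdot d^1}=\frac{e_1^TGw^a}{G_{11}}+O(c^2),\qquad\frac{d^a}{e_1\cdot d^a}=\frac{Gw^a}{e_1^TGw^a}+O(c^2),$$

where $e_1^TGw^a=G_{11}+O(1/j)$ is bounded away from zero. Since $e_a=j(w^a-w^1)$ for $2\le a\le m$, it follows that

$$\widehat G=G/G_{11}+O(jc^2).$$

Applying (7) to the first step, and using $\|q\|\le j^{-4}c$, we get

$$q^m=\pm c\,Ge_1/G_{11}+O(j^{-4}c).$$

Therefore $\widehat w=e_1+O(j^{-4})$, and rounding its coordinates to multiples of $c$ gives a point of $W$. So the label $w$ of the core satisfies $\|w-\widehat w\|=O(c)$.

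Let $\bar q=q^m+O(\ell)$ be the anchor in the core. We have shown that $Gw=\lambda\bar q+O(c)$ for a scalar $\lambda$ of order $1/c$. Hence $Gw/(w^TGw)=\bar q/(w\cdot\bar q)+O(c)$, and the move (iv) gives

$$\bar q^{\,+}=\bar q+(b-w\cdot\bar q)\frac{\bar q}{w\cdot\bar q}+O(c^2)=O(b).$$

This anchor is free, or becomes free after one cliff step. The number of steps is at most $1+D+2=N$.

<u>Proof of (a)–(d).</u> Call the steps in Claim 2 a cycle. For its initial anchor $q$ put $E:=\log(1/\|q\|)$. Then $j\le E$ and $c=O(j^8\|q\|)$. So all residuals and step lengths in the cycle are $O(E^8\|q\|)$. By (10), the next cycle starts at an anchor of norm

$$O(E^{21}\|q\|^2).$$

For small $\delta$, all levels that occur are large, and the bounds on the step lengths have sum less than $1/K$. This gives (a) by induction, and then (b). Each cycle has at most $N$ steps and multiplies $E$ by at least $2-o(1)$, which gives (c). The same bounds, applied from any iterate $x^l$ onward, give (d) when $\delta$ is small. □

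## 3. Application to smooth scalarizations

The corners of $\Phi$ can be removed at the cost of a small set of initial points.

**Theorem 2.** There is a scalarization $\Psi\in C^\infty(\mathbb R^m)$ with the following property. Let $f(x^*)=0$, let $J$ be Lipschitz near $x^*$, and let $J(x^*)$ have rank $m$. Then the method (2) for $\Psi$ converges to a root, with R-order at least $2^{1/N}$, from all initial points in the ball $\|x-x^*\|\le\varepsilon$ outside a set whose volume is $O(\varepsilon^\beta)$, as $\varepsilon\to0$, for every $\beta>0$.

*Proof.* Let $\Phi=e^v$ be as in Theorem 1, and let $A_a:=\{r:2^{-a-1}\le\|r\|\le2^{-a}\}$ for $a\ge0$. The function $v$ has finitely many gradients on $4^{-a-1}\le\|r\|\le1$. Let $n_a$ be the number of sequences of these gradients of length at most $a+1$.

Let $\Omega_a$ be the set of interior points of $A_a$ near which $v$ is affine. Choose a compact $Z_a\subset\Omega_a$ with

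$$\operatorname{vol}(A_a\setminus Z_a)\le2^{-a^2}/n_a,$$

and a smooth $\chi_a\ge0$, supported in $\Omega_a$, that equals $1$ near $Z_a$. The set $Z:=\{0\}\cup\bigcup_aZ_a$ is closed, so it is the zero set of a smooth $\zeta\ge0$. Put

$$\Psi:=\zeta+\sum_a\gamma_a\chi_a\Phi,$$

with $\gamma_a>0$ so small that the series converges with all its derivatives. Then $\Psi$ is a smooth scalarization, and $\nabla\Psi/\Psi=\nabla v$ on each $Z_a$. The iterates for $\Psi$ and $\Phi$ thus agree unless a residual $f(x^k)$ of the run for $\Phi$ falls in some $A_a\setminus Z_a$.

Suppose this happens, and $\varepsilon$ is small. By Theorem 1(d), $k\le a+1$, all earlier residuals have norm at least $4^{-a-1}$, and $a\ge\frac12\log_2(1/\varepsilon)-O(1)$. So the vectors $u$ used in the first $k$ steps form one of $n_a$ sequences.

All iterates lie in a small ball around $x^*$. For fixed $u$, the map (6) on this ball differs from the identity by a map with Lipschitz constant $O(1/\|u\|)$. This constant is at most $\frac12$ for the vectors that occur. Taking a preimage under (6) therefore multiplies volume by at most $2^n$. Since $f$ is a submersion, the preimage of $A_a\setminus Z_a$ under $f$ in the ball has volume $O(2^{-a^2}/n_a)$. The exceptional initial points thus lie in a set of volume

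$$O\Big(\sum_{a\ge\frac12\log_2(1/\varepsilon)-O(1)}2^{n(a+1)-a^2}\Big)=O(\varepsilon^\beta).\qquad\square$$

## 4. Upper bounds on the order

In this section $\Phi$ is any scalarization, and the parameters of § 2 are no longer in use. Fix a Borel choice $u(r)$ of $\nabla\Phi(r)/\Phi(r)$, for example by taking the lexicographically least limit of gradients where $\Phi$ is not differentiable.

The first bound rests on a lemma about products of a matrix with vectors. Its proof adapts the Schur complement argument of [3]. Let $\mathcal G_m$ be the set of symmetric $m\times m$ matrices with spectrum in $[\frac12,2]$, with Lebesgue measure $dG$. Vectors $u^1,\dots,u^h$ depending on $G$ are called **adaptive** if $u^1$ is fixed and each $u^i$ is a Borel function of $Gu^1,\dots,Gu^{i-1}$.

**Lemma 2.** Let $0\le h<m$ and $0<\alpha<m-h$. There is a $C=C(m,h,\alpha)$ such that, for every $r\ne0$ and all adaptive $u^1,\dots,u^h$,

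$$\int_{\mathcal G_m}\operatorname{dist}\big(r,\operatorname{span}\{Gu^1,\dots,Gu^h\}\big)^{-\alpha}\,dG\le C\|r\|^{-\alpha}.$$

*Proof.* We use induction on $h$, the case $h=0$ being trivial. After an orthogonal change of coordinates, $u^1$ is a multiple of $e_1$. Write

$$G=\begin{pmatrix}a&ab^T\\ab&S+abb^T\end{pmatrix},\qquad dG=a^{m-1}\,da\,db\,dS.$$

If $G\in\mathcal G_m$, then $\frac12\le a\le2$ and $\|b\|\le4$. Also $S\in\mathcal G_{m-1}$, because $S^{-1}$ is a principal block of $G^{-1}$.

For $y=(y_1,y')$ put $\pi y:=y'-y_1b$. Then $\|\pi\|\le5$ and $\pi Gu=Su'$. So the distance in the lemma is at least

$$\tfrac15\operatorname{dist}\big(\pi r,\operatorname{span}\{S(u^2)',\dots,S(u^h)'\}\big).$$

For fixed $a,b$, the vector $Gu$ is determined by $u$ and $Su'$. Hence $(u^2)',\dots,(u^h)'$ are adaptive for $S$. By induction, the integral is at most a constant times

$$\int_{\|b\|\le4}\|r'-r_1b\|^{-\alpha}\,db.$$

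If $\|r'\|\ge8|r_1|$, the integrand is $O(\|r\|^{-\alpha})$. Otherwise $|r_1|\ge\|r\|/9$, and the integral is $O(|r_1|^{-\alpha})$ because $\alpha<m-1$. □

**Theorem 3.** No scalarization attains an order above $81^{1/m}$, even if only systems with $n=m+1$ are considered.

*Proof.* We construct a system that repeatedly rounds the residual to a grid, which limits what its digits can store. We then count the grid points, much as memory states are counted in [11].

<u>A model system.</u> For $G\in\mathcal G_m$, and $(y,z)\in\mathbb R^m\times\mathbb R$ near $(0,1)$, let

$$g(y,z):=G^{1/2}y/z.$$

With $r=g(y,z)$, $u=u(r)$ and $\mu:=u^TGu+(r\cdot u)^2$, the step (6) for $g$ gives

$$z^+r^+=zr-\frac z\mu\,Gu,\qquad r^+=\frac{\mu r-Gu}{\mu+r\cdot u}. \tag{14}$$

Let $h:=\lfloor m/2\rfloor$. Iterate the second formula from a fixed $r\neq0$, and let $u^1,\dots,u^h$ be the vectors used. If the recursion becomes undefined, take the remaining ones to be zero. These vectors are adaptive. Let $\Delta(r,G)$ be the corresponding distance in Lemma 2. By the first formula, the $h$ residuals following $r$ have norm at least $\Delta(r,G)/2$, as long as $z$ stays near $1$.

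<u>Choice of $G$.</u> Let $\Gamma_l$ be the set of nonzero points of $2^{-l}\mathbb Z^m$ in the unit ball, and let $\alpha:=m/2.1<m-h$. Then $\sum_{r\in\Gamma_l}\|r\|^{-\alpha}=O(2^{lm})$. By Lemma 2, the function

$$\sum_{l\ge1}l^{-2}\,2^{-lm}\sum_{r\in\Gamma_l}\Delta(r,G)^{-\alpha}$$

is integrable over $\mathcal G_m$. Fix a $G$ at which it is finite. Then, for some $\gamma>0$,

$$\Delta(r,G)\ge\gamma\,2^{-2.2\,l}\qquad\text{for all }l\ge1,\ r\in\Gamma_l. \tag{15}$$

<u>The perturbed system.</u> Take $x^0=(y^0,1)$ with $\|g(x^0)\|=\varepsilon_0$ small, and let

$$f(x):=g\big(Q(\|x\|)\,x\big).$$

Here $Q(R)$ is an orthogonal matrix, defined as the iteration proceeds. Put $R_k:=\|x^k\|$, and $Q(R):=I$ for $R\le R_0$.

Suppose $Q$ is defined up to $R_k$, with $Q'(R_k)=0$. This determines $x^{k+1}$. Since $g$ is homogeneous of degree zero, the step is orthogonal to $x^k$, a fact familiar from weight normalization [14]. If $s_k$ is the length of the step, then

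$$R_{k+1}^2=R_k^2+s_k^2,\qquad\eta_k:=R_{k+1}-R_k\ge s_k^2/4.$$

Choose a skew-symmetric $B_k$ with $\|B_k\|\le\eta_k^2$, and set

$$Q(R_k+\xi\eta_k):=\exp\big((3\xi^2-2\xi^3)B_k\big)\,Q(R_k),\qquad0\le\xi\le1.$$

Stop if a step is undefined or would leave $X_0$. In every case, extend $Q$ as a constant beyond the radii used.

We have $\sum\eta_k\le1/K$. Hence $\|Q-I\|\le K^{-2}$, $\|Q'\|\le2/K$, and $Q'$ is $9$-Lipschitz. So $(f,x^0)$ is $K$-regular for a large fixed $K$ and all small $\varepsilon_0$, whatever the $B_k$. If the construction stops, this pair violates the requirement of Definition 2. Assume that it does not stop.

When $B_k=0$, the points $Q(R_k)x^k$ make one step of the model system, and the residual changes by at most $2s_k$. A general $B_k$ then rotates the new point through any angle up to $\eta_k^2$. In this way we can place the new residual anywhere within $s_k^4/32$ of its model value.

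<u>Choice of the $B_k$.</u> We proceed in phases. Suppose a phase starts with a residual of norm at least $\varepsilon$, where $\varepsilon\le\varepsilon_0$. Take $B_k=0$ as long as $s_k<\varepsilon/(4m)$. If this holds for $h+1$ steps, end the phase. The residual then has norm at least $\varepsilon/2$.

Otherwise, at the first step with $s_k\ge\varepsilon/(4m)$, choose $B_k$ so that the new residual lies in $\Gamma_l$. This is possible with $2^{-l}\ge\gamma'\varepsilon^4$, where $\gamma'>0$ depends only on $m$. Make $h$ further steps with $B_k=0$, and end the phase. By (15), the residual has norm at least $\frac12\gamma(\gamma'\varepsilon^4)^{2.2}$.

For small $\varepsilon_0$, both lower bounds exceed $\varepsilon^9$. After $\nu$ phases, at least $\nu(h+1)$ steps have been made, and the residual has norm at least $\varepsilon_0^{9^\nu}$. The left side of (4) is therefore at most $9^{1/(h+1)}\le81^{1/m}$. Since $\varepsilon_0$ can be arbitrarily small, the theorem follows. □

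The second bound is weaker for large $m$, but it excludes quadratic convergence for every $m\ge2$. Its proof is a resisting oracle argument in the manner of [12].

**Theorem 4.** No scalarization attains an order above $(m+1)^{1/m}$, even if only square systems are considered.

*Proof.* Let $\gamma>0$ be small. Start with the identity map $f_{-1}$, its root $z^{-1}=0$, and $x^0=0$. Put $d_{-1}:=\gamma$ and, for $k=am+i$ with $0\le i<m$,

$$d_k:=\gamma\,2^{-k}d_{k-1}d_{am-1}.$$

<u>Stage $k$.</u> Let $x^k$ be the $k$-th iterate for $f_{k-1}$. Let $L_k$ be the affine hull of $x^{am},\dots,x^k$. Its dimension is less than $m$. So it has a unit normal $\nu$ such that

$$z^k:=z^{k-1}+d_k\nu\quad\text{satisfies}\quad\operatorname{dist}(z^k,L_k)\ge d_k.$$

If $i=0$, let $\lambda\equiv1$. If $i>0$, then $\operatorname{dist}(z^k,L_{k-1})\ge d_{k-1}/2$. In that case let $\lambda$ be an affine function vanishing on $L_{k-1}$, with $\lambda(z^k)=1$ and $\|\nabla\lambda\|\le2/d_{k-1}$. With the cutoff $\chi$ of § 2, put

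$$\psi_k(x):=x-d_k\,\chi\Big(\frac{2\|x-z^k\|}{d_{am-1}}\Big)\lambda(x)\,\nu,\qquad f_k:=f_{k-1}\circ\psi_k.$$

Then $f_k(z^k)=0$, and the $C^2$ norm of $\psi_k-\mathrm{id}$ is

$$O\big(d_k/(d_{k-1}d_{am-1})\big)=O(\gamma2^{-k}).$$

By the chain rule, the $f_k$ stay within $O(\gamma)$ of the identity in $C^2$, and converge in $C^1$ to a map $f$. All these maps form $2$-regular pairs with $x^0$, with initial residual $O(\gamma)$. If at some stage $x^k$ is undefined or outside $X_0$, then $f_{k-1}$ violates the requirement of Definition 2. Assume that this does not happen.

<u>Earlier steps are preserved.</u> For $l\le k$ we have

$$\|z^k-x^l\|\ge d_l-\sum_{l'>l}d_{l'}\ge d_l/2. \tag{16}$$

So $\psi_k$ is the identity near $x^l$ if $l<am$. If $am\le l<k$, then $\psi_k(x^l)=x^l$, and $D\psi_k(x^l)^T$ fixes all vectors orthogonal to $\nu$. The vector $J^Tu$ at $x^l$ is one of these, being parallel to $x^{l+1}-x^l$. Thus stage $k$ changes none of the first $k$ steps, and the $x^k$ are the iterates for $f$.

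<u>The order.</u> By (16), $\|f(x^k)\|\ge d_k/4$. The numbers $E_a:=\log(1/d_{am-1})$ satisfy $E_{a+1}=(m+1)E_a+O(a+1)$, so $E_a=O((m+1)^a)$. Taking $k=am-1$ in (4) gives the bound. Since $\gamma$ can be arbitrarily small, the theorem follows. □

## 5. Application to analytic scalarizations

In Theorem 2, "smooth" cannot be replaced by "analytic".

**Theorem 5.** Let $\Phi$ be a scalarization that is real analytic near $0$. Let $n=m$, and let $f$ be $C^1$ near a root $x^*$ with $J(x^*)$ nonsingular. Then, as $x\to x^*$ through points where the step (6) is defined,

$$\liminf\frac{\|x^+-x^*\|}{\|x-x^*\|}\ge\frac12.$$

*Proof.* Suppose the ratio is at most $\kappa<\frac12$ along a sequence $x\to x^*$. Then

$$\|J^Tu\|^{-1}=\|x^+-x\|\ge(1-\kappa)\|x-x^*\|.$$

Since $r=J(x)(x-x^*)+o(\|x-x^*\|)$, there are constants $C$ and $\beta<2$ such that, eventually,

$$\|r\|\,\|u(r)\|\le C,\qquad r\cdot u(r)\le\beta. \tag{17}$$

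The nonzero $r$ satisfying (17) form a semianalytic set with $0$ in its closure. By the curve selection lemma [10], there is an analytic arc $r(s)$ with $r(0)=0$ that lies in this set for small $s>0$.

Let $r(s)$ and $\Phi(r(s))$ vanish at $s=0$ to orders $a$ and $a'$. Since $\Phi(r)=O(\|r\|^2)$, we have $a'\ge2a$. But $s\,r'(s)=a\,r(s)+o(\|r(s)\|)$, so (17) gives

$$a'=\lim_{s\to0^+}s\,r'(s)\cdot u(r(s))\le\beta a<2a,$$

a contradiction. □

**Example 1.** For $\Phi(r)=\|r\|^2$ and $f(x)=x$, the step is $x^+=x/2$. The constant in Theorem 5 is therefore sharp.

**Example 2.** The function (3) with all $\theta_i>0$ is analytic, so it gives at best linear convergence to a nonsingular root of a square system. This does not contradict the quadratic convergence theorem [9, Theorem 2], because the hypotheses of that theorem cannot be met.

Those hypotheses give $F(x^0)\le C$ and $\|\nabla F(x^0)\|\ge1/B$, and $\|F''\|\le M$ on the ball of radius $R$ about $x^0$, where

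$$\tfrac12MR^2-R/B+C=0,\qquad MR<1/B.$$

Move a distance $R$ from $x^0$ in the direction $-\nabla F(x^0)$. At the point reached, Taylor's formula gives $F\le0$, while $\|\nabla F\|\ge1/B-MR>0$. This is impossible, since $F\ge0$ everywhere.
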